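# On exact unitary designs from uniformly random ansatz parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barren plateau theorems commonly assume that a block of a parametrized circuit, with its angles drawn independently and uniformly, is a unitary 2-design. Here we ask whether this can hold exactly, and with how many parameters. It never holds for Pauli rotations combined with Clifford+$T$ gates, and any finite gate set works for only finitely many block sizes. With freely chosen fixed gates, however, for every fixed $t$ there is a polynomial-size, ancilla-free ansatz on $n$ qubits with $O(n)$ parameters that is an exact $t$-design. This number of parameters is optimal up to a constant factor. The earlier construction from independent phases has exponential size.

## I. Introduction

A variational quantum algorithm minimizes a cost $E(\boldsymbol\theta)=\langle\mathbf 0|U^\dagger HU|\mathbf 0\rangle$ over the angles of a circuit $U(\boldsymbol\theta)$. The initial angles are often drawn independently and uniformly. Much of what is known about the gradient at such a point comes from treating the whole circuit [1], or each of its blocks [2–5], as a unitary 2-design.

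Uvarov and Biamonte [3] tested this assumption. Their gradient bound is stated for blocks that are exact 2-designs and consist of independently parametrized rotations. They sampled five standard two-qubit blocks and found that none is a 2-design. Even the Cartan block, which reaches every two-qubit gate, has error $\lambda_\infty=0.25$. It is therefore natural to ask which blocks do satisfy the assumption, and how many parameters they need.

In this manuscript, we show that (i) the five failures have a common arithmetic cause, which additional depth cannot remove, and (ii) once suitable fixed gates are admitted, the least number of parameters of an exact $t$-design on $n$ qubits is $\Theta(n)$ for each fixed $t$.

The rest of this section contains definitions, earlier work and the main results. Section II prepares the components of the construction, and Section III assembles them. Section IV proves the obstruction and lists explicit small blocks. Section V concludes.

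### A. Basic definitions and notation

We write $d=2^n$ and fix $t\ge2$. Implied constants depend only on $t$ unless indicated. Global phases are ignored.

**Definition 1 (Ansatz).** An *ansatz* is a circuit on $n$ qubits, without ancillas, consisting of fixed one- and two-qubit gates and single-qubit rotations $e^{-\mathrm i\theta_aZ}$. Each *parameter* $\theta_a$ occurs in one gate. The parameters are independent and uniform on $[0,2\pi)$.

**Definition 2 (Moment operator, mixer).** Let $\rho(U)$ be the map $O\mapsto U^{\otimes t}O\,U^{\dagger\otimes t}$, which is unitary for the Hilbert–Schmidt inner product. The *moment operator* of a random unitary $U$ is $\mathbb E\rho(U)$. For a closed subgroup $G\subset U(d)$, the *mixer* $M_G$ is the moment operator of its Haar measure. It is the orthogonal projector onto the $G$-invariant operators. We put $\Pi=M_{U(d)}$.

**Definition 3 (Exact ansatz).** An ansatz is *exact* if it is a unitary $t$-design, that is, if its moment operator equals $\Pi$.

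Moment operators multiply under independent composition, and every moment operator $M$ satisfies $M\Pi=\Pi M=\Pi$. They all lie in the real algebra $\mathcal R$ spanned by the maps $\rho(W)$, $W\in U(d)$. The operator norm on $\mathcal R$ is denoted by $\|\cdot\|$.

### B. Exact designs

Approximate designs have efficient constructions of many kinds [6–8]. Efficient exact designs are also known when the gates may be sampled jointly from a tailored distribution. Cleve et al. [9] obtain 2-designs of near-linear size by sampling a finite group. Du, Cheng and Ma [10] obtain low-depth exact designs of every order by reweighting the support of an approximate design. Definition 1 leaves no such freedom, since the distribution is prescribed and only the fixed gates can be chosen.

The closest result is due to Bannai, Nakata and coworkers [11, 12]. Their circuits have a fixed structure in which only independent phases are sampled, and their size is exponential in $n$.

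**Theorem 1 (after [11, 12]).** *An exact ansatz exists for every $n$ and $t$.*

Appendix A adapts their argument to Definition 1. In linear optics, a related count of phase shifters for exact 1-designs was made in [13]. To our knowledge, no exact ansatz with polynomially many parameters was known, even for $t=2$.

### C. Statement of main results

**Theorem 2.** *Fix $t\ge2$. For every $n$:*

1. *There is an exact ansatz with $O(n)$ parameters and $n^{O(1)}$ gates.*
2. *For each $\varepsilon>0$, there is an exact ansatz with $O_{\varepsilon}(n^{1+\varepsilon})$ parameters and $O_{\varepsilon}(n^2)$ gates.*
3. *Every exact ansatz has at least $(2tn-\log_2t!)/\log_2(t+1)$ parameters. This holds even for rotations $e^{-\mathrm i\theta_aF_a}$ with arbitrary Hermitian $F_a$ satisfying $F_a^2=1$.*

The fixed gates must depend on $n$, as the next result shows.

**Theorem 3.** *An ansatz whose fixed gates are Clifford gates and Pauli rotations by rational multiples of $\pi$ is never a 2-design. For any finite set of fixed gates, an ansatz over that set can be a 2-design for only finitely many $n$. Both statements remain true if parameters are shared between gates.*

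The upper bounds in Theorem 2 follow from a lemma that joins exact designs on subsystems with no error. Approximate designs were glued, by a different method, in [8].

**Lemma 1 (Exact gluing).** *There is an integer $C=C(t)$ with the following property. Let $n=n_0+b\ell$, where $b\ge1$, $\ell\ge C$ and $n_0\ge Cb$. Given exact ansätze on $n_0$ and on $\ell$ qubits, one can form an exact ansatz on $n$ qubits from two copies of the first, $2b$ copies of the second, and a further $O(n)$ parameters and $O(n^2+b^C)$ gates.*

## II. Preliminaries

### A. Idea of the proof

The ansatz of Lemma 1 is a product of five independent factors,

$$U=K\,Y\,V_s\,Y'\,K'. \tag{1}$$

The factors $K,K'$ are exact designs on the subsystems. Their moment operator has small rank, so few equations remain to be satisfied. The factors $Y,Y'$ fix a small subspace $\mathcal K$ and approximate a Haar unitary on its complement. If they did so perfectly, only the corner of $V_s$ on $\mathcal K$ would affect the moments of $U$.

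The corner of a Haar unitary is tiny and nearly Gaussian, and unitarity places no constraint on a tiny corner. We can therefore write the corner of the *corrector* $V_s$ as a linear combination of unitaries [14], with moments adjustable through a setting $s$ of the fixed gates. The range of adjustment exceeds the error of $Y,Y'$, and Brouwer's theorem gives a setting that cancels this error. Fixed points were used to construct spherical designs in [15].

### B. Random phases

Let $f$ be an integer-valued function of the basis label. To the operator $|x_1\dots x_t\rangle\langle y_1\dots y_t|$ attach the function

$$\mu=\sum_r\delta_{x_r}-\sum_r\delta_{y_r}.$$

The moment operator of the diagonal gate $e^{\mathrm i\theta f}$ keeps this operator if $\sum_x\mu(x)f(x)=0$. Otherwise it annihilates it, and we say that $f$ *detects* $\mu$.

An integer-valued $\mu$ is *short* if $\|\mu\|_1\le2t$. Affine forms over $\mathbb F_2$ are regarded as integer functions with values $0,1$.

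**Proposition 1.** *A nonzero short function on $\mathbb F_2^r$ with sum zero is detected by a uniformly random linear form with probability at least $1/(2t)$. There is a list of $O(r)$ affine forms, including the constant $1$, such that every nonzero short function is detected by one of them.*

*Proof.* A linear form $\lambda$ detects such a $\mu$ exactly when $\hat\mu(\lambda)=\sum_x\mu(x)(-1)^{\lambda(x)}$ is nonzero. By Parseval's identity, $\hat\mu^2$ has mean $\|\mu\|_2^2$. By Cauchy–Schwarz, it is at most $2t\|\mu\|_2^2$. This gives the first claim.

There are at most $2^{2tr}$ short functions with sum zero. By the union bound, some $4t^2r$ linear forms detect all the nonzero ones. The constant $1$ detects the functions with nonzero sum. ∎

### C. Mixing outside a subspace

Mark $\kappa\ge1$ of the qubits, put $k=2^\kappa$ and $d'=d/k$, and assume $d'\ge16t$. Write basis states as $|u,w\rangle$, with $w$ on the marked qubits. Let $\mathcal K$ be the span of the states $|0,w\rangle$. Let $L$ be the group of unitaries acting as the identity on $\mathcal K$, and put $P=M_L$.

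The next construction follows [7] in alternating random phases in two unbiased bases.

**Proposition 2.** *There is an ansatz with $O(n)$ parameters and $O(n^2)$ gates whose moment operator $\tilde P$ satisfies*

$$\|\tilde P-P\|=O(d^{-6t-1}).$$

*Both $\tilde P$ and $P$ commute with $\rho(\pi)$ for every permutation $\pi$ of the qubits that preserves the marked set.*

*Proof.* Let $T\subset L$ be the diagonal subgroup. Its mixer keeps exactly the basis operators whose $\mu$ is supported on $u=0$. To realize it, consider

$$f(u,w)=\lambda(u)\oplus\lambda'(u)\lambda''(w),$$

where $\lambda,\lambda',\lambda''$ are linear and $\lambda\notin\{0,\lambda'\}$. The operator $(-1)^f$ is conjugate to a single $Z$ by $O(n)$ CNOT gates and at most one Toffoli gate. Hence $e^{2\mathrm i\theta f}$ costs one parameter and $O(n)$ gates. No such $f$ detects a function supported on $u=0$.

Suppose instead that $\mu(u_0,w_0)\neq0$ with $u_0\ne0$, and draw the three forms uniformly. With probability $1/2$ we have $\lambda'(u_0)=1$. The image of $\mu$ under $(u,w)\mapsto(u,\lambda'(u)w)$ is then nonzero, and Proposition 1 applies to the form $(\lambda,\lambda'')$. So $f$ is allowed and detects $\mu$ with probability at least $1/(4t)-2/d'\ge1/(8t)$. By the union bound, at most $16t^2n$ rotations realize $M_T$ exactly.

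Next, for $u,v\ne0$, put

$$(\Phi_0)_{uv}=\frac{(-1)^{u\cdot v}+\mathrm i/\sqrt{d'-1}}{\sqrt{d'}},\qquad \Phi=\mathbb 1_{\mathcal K}\oplus(\Phi_0\otimes\mathsf H^{\otimes\kappa}),$$

where $\mathsf H$ is the Hadamard gate (compare [16]). If $J$ is the all-ones matrix of order $d'-1$, then the matrix $((-1)^{u\cdot v})_{u,v\ne0}$ commutes with $J$ and squares to $d'\mathbb 1-J$. Thus $\Phi$ is unitary. All its entries on $\mathcal K^\perp$ have the same modulus.

Appendix B shows that $\Phi$ takes $O(n^2)$ gates and that $\mathcal B=M_T\rho(\Phi)M_T$ satisfies $\|\mathcal B-P\|=O(d^{-1/2})$. Take $\tilde P=\mathcal B^{12t+2}$. Since $\mathcal BP=P\mathcal B=P$, we have $\tilde P-P=(\mathcal B-P)^{12t+2}$. Finally, $\pi$ commutes with $\Phi$ and normalizes $T$ and $L$. ∎

### D. Moments of the corner

Let $\sigma_i$, $i\in\mathcal I$, be the Pauli strings on the marked qubits, and let $p=|\mathcal I|=k^2$. The *corner* $A(W)$ of a unitary $W$ is its compression to $\mathcal K$. Define its coordinates $B_i(W)$ by

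$$A(W)=(kd)^{-1/2}\sum_iB_i(W)\,\sigma_i .$$

For $\mathbf i,\mathbf i'\in\mathcal I^j$ with $1\le j\le t$, introduce the Wick polynomial

$$\psi_{\mathbf i,\mathbf i'}(B)=\exp\Big(-\sum_i\partial_i\bar\partial_i\Big)\,B_{i_1}\cdots B_{i_j}\bar B_{i'_1}\cdots\bar B_{i'_j},$$

where $\partial_i=\partial/\partial B_i$ and $\bar\partial_i=\partial/\partial\bar B_i$. It has $O(1)$ monomials with $O(1)$ coefficients. Together with $1$, these polynomials span the monomials of bidegree $(j,j)$, $j\le t$, which we call *balanced*.

A standard complex Gaussian vector $\gamma$ satisfies $\mathbb Ef(\gamma)=(\exp(\sum_i\partial_i\bar\partial_i)f)(0)$ for every polynomial $f$. So, for any differential operator $\mathcal D$ with constant coefficients,

$$\mathbb E(\mathcal D\psi_{\mathbf i,\mathbf i'})(\gamma)=\mathcal D\big(B_{i_1}\cdots B_{i_j}\bar B_{i'_1}\cdots\bar B_{i'_j}\big)\big|_{B=0}. \tag{2}$$

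Call an array $s=(s_{\mathbf i,\mathbf i'})$ *admissible* if it is symmetric within $\mathbf i$ and within $\mathbf i'$, and $s_{\mathbf i',\mathbf i}=\overline{s_{\mathbf i,\mathbf i'}}$. Let $|s|$ be the largest modulus of its entries. The array $\psi(B)$ is admissible.

**Proposition 3.** *There is a real-linear map $\eta$ from $\mathcal R$ to admissible arrays such that $\eta(\rho(W))=\psi(B(W))$. It has the following properties.*

1. $|\eta(\Xi)|=O(d^{2t})\,\|\Xi\|$.
2. $|\eta(\Pi)|=O(k^t/d)$.
3. *If $\Xi\Pi=0$ and $\eta(\Xi)=0$, then $P\,\Xi P=0$.*

*Proof.* Multiply a monomial of bidegree $(j,j)$ in $B(W)$ by $(\operatorname{Tr}W^\dagger W/d)^{t-j}=1$. The result is a linear combination of entries of $\rho(W)$, and the absolute values of its coefficients sum to at most $(kd)^jd^{t-j}\le d^{2t}$. This defines $\eta$ and proves 1.

The Weingarten function on $S_j$ satisfies $d^j\mathrm{Wg}(\pi)=\delta_{\pi,\mathrm{id}}+O(1/d)$ [17]. For Haar $W$, each balanced moment of the entries of $\sqrt d\,A(W)$ is therefore within $O(1/d)$ of its standard Gaussian value. The $B_i$ arise from these entries by a unitary change of coordinates whose rows have $\ell^1$-norm $\sqrt k$. Since $\mathbb E\psi(\gamma)=0$, part 2 follows.

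For part 3, identify $\rho(W)$ with $W^{\otimes t}\otimes\bar W^{\otimes t}$. By Schur–Weyl duality on $\mathcal K^\perp$, the range of $P$ is spanned by tensor products of basis vectors of $\mathcal K$, their conjugates, and pairings $\sum_x|x\rangle\otimes\overline{|x\rangle}$. The pairings may be summed over the full basis, because the terms from $\mathcal K$ are already available.

In a matrix element of $\rho(W)$ between two such tensors, a pairing cancels a factor $W$ against a factor $\bar W$ by unitarity. After all cancellations, what remains is a constant multiple of a balanced monomial in $A(W)$. Hence $P\rho(W)P$ is an affine function of $\psi(B(W))$. If $\Xi=\sum_rc_r\rho(W_r)$ and $\Xi\Pi=0$, then $\sum_rc_r=0$, and part 3 follows. ∎

### E. Polynomials with prescribed moments

Put $m=2t-1$. Let $z^\alpha_{i,a}$ be independent uniform phases, where $1\le\alpha\le m$, $i\in\mathcal I$ and $1\le a\le q$. Set $g^\alpha_i=q^{-1/2}\sum_az^\alpha_{i,a}$. For admissible $s$, define a random vector $\beta(s)$ by

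$$\beta_{i_0}(s)=\frac1{\sqrt m}\sum_{\alpha=1}^m g^\alpha_{i_0}+\Delta_{i_0},$$

$$\Delta_{i_0}=\sum_{j=1}^t\frac{m^{j-1/2}}{2(j!)^2}\sum_{i_1,\dots,i_{2j-1}}s_{(i_0,i_2,\dots,i_{2j-2}),\,(i_1,i_3,\dots,i_{2j-1})}\;g^1_{i_1}\bar g^2_{i_2}g^3_{i_3}\cdots g^{2j-1}_{i_{2j-1}}. \tag{3}$$

Exactly the factors with even superscript are conjugated.

**Proposition 4.** *There is $c=c(t)\in(0,1)$ such that, for $\delta=cp^{-2m}$ and $q\ge1/(c\delta)$,*

$$|\mathbb E\psi(\beta(s))-s|\le\delta/2\qquad\text{whenever }|s|\le\delta .$$

*Proof.* The absolute coefficients of $\Delta_i$, as a polynomial in $g,\bar g$, sum to $O(p^m\delta)=O(1)$. Each entry of $\psi(\beta(s))$ thus has bounded degree and bounded coefficient sum. For bounded $r,r'$ we have

$$\mathbb E\,(g_i^\alpha)^r(\bar g_i^\alpha)^{r'}=\delta_{rr'}\big(r!+O(1/q)\big).$$

At a cost $O(1/q)$, we may therefore take the $g^\alpha_i$ to be independent standard complex Gaussians. Then $\beta=\gamma+\Delta$, where $\gamma=m^{-1/2}\sum_\alpha g^\alpha$ is standard Gaussian.

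Expand an entry $\psi_{\mathbf a,\mathbf a'}(\gamma+\Delta)$ in powers of $\Delta$. The term of order zero has mean zero. Terms of order two and higher contribute $O(p^{2m}\delta^2)$. For the linear terms, Gaussian integration by parts gives, for any polynomial $f$,

$$\mathbb E\big[f(\gamma)\,g^1_{i_1}\bar g^2_{i_2}\cdots g^{2j-1}_{i_{2j-1}}\big]=m^{1/2-j}\,\mathbb E\big[(\bar\partial_{i_1}\partial_{i_2}\cdots\bar\partial_{i_{2j-1}}f)(\gamma)\big].$$

Consequently, by (2) and the symmetry of $s$,

$$\sum_i\mathbb E\big[\Delta_i\,\partial_i\psi_{\mathbf a,\mathbf a'}(\gamma)\big]=\sum_j\frac1{2(j!)^2}\sum_{\mathbf i,\mathbf i'\in\mathcal I^j}s_{\mathbf i,\mathbf i'}\,\mathbb E\big[\partial_{\mathbf i}\bar\partial_{\mathbf i'}\psi_{\mathbf a,\mathbf a'}(\gamma)\big]=\tfrac12s_{\mathbf a,\mathbf a'}.$$

The terms linear in $\bar\Delta$ give $\frac12\overline{s_{\mathbf a',\mathbf a}}=\frac12s_{\mathbf a,\mathbf a'}$. The total error is $O(p^{2m}\delta^2+1/q)=O(c\delta)$, which is at most $\delta/2$ for small $c$. ∎

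## III. Proof of Theorem 2

The first three subsections prove Lemma 1.

Divide the register into a group $\mathcal Y_0$ of $n_0$ qubits and groups $\mathcal Y_1,\dots,\mathcal Y_b$ of $\ell$ qubits each. Mark $\tau=\lceil\log_2t\rceil$ qubits in every group, so that $\kappa=(b+1)\tau$. Let $q$ be the least power of two allowed by Proposition 4.

The numbers $k$, $q$ and $1/\delta$ are $2^{O(b)}$, whereas $d\ge2^{Cb}$. No implied constant in these three subsections depends on $C$, which is chosen last.

### A. The outer mixers

Let $K$ and $K'$ apply the given exact ansätze independently to all $b+1$ groups. Their moment operator $Q$ is the mixer of the product of the unitary groups of the $\mathcal Y_r$. We claim that

$$\Gamma:=QPQ\ \ge\ d^{-2t}Q. \tag{4}$$

The range of $Q$ is spanned by the operators $O_v$ that permute the $t$ copies separately in each group. There are $(t!)^{b+1}\le k^t\le d^t$ of them.

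Choose a basis state $|\mathbf x\rangle\in\mathcal K^{\otimes t}$ whose $t$ copies carry distinct labels in every group. This is possible because $2^\tau\ge t$. The vectors $O_v|\mathbf x\rangle$ are then distinct basis states of $\mathcal K^{\otimes t}$. All operators on $\mathcal K^{\otimes t}$ are $L$-invariant, so $O=\sum_vc_vO_v$ satisfies

$$\|PO\|_2\ge\|O|\mathbf x\rangle\|=\|c\|_2,\qquad\|O\|_2\le d^{t/2}\|c\|_1\le d^t\|c\|_2 .$$

This proves (4).

The pseudoinverse $\Gamma^+$ is a real polynomial in $\Gamma$, so it belongs to $\mathcal R$. It satisfies $\Gamma^+=Q\Gamma^+Q$, $\Gamma\Gamma^+=Q$ and $\|\Gamma^+\|\le d^{2t}$.

### B. The corrector

The group $S_b$ permutes $\mathcal Y_1,\dots,\mathcal Y_b$ and thereby acts on $\mathcal I$. Let $\mathcal S$ be the set of admissible, $S_b$-invariant arrays with $|s|\le\delta$. It is compact and convex. For $s\in\mathcal S$, we build a circuit whose corner has coordinates $\beta(s)$ up to a common phase.

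**Addresses.** An *address* is a tuple $x=(e;i_0;\xi_1,\dots,\xi_m)$ with $\xi_\alpha=(i_\alpha,a_\alpha)$. The *pattern* $e\in\{0,\pm1\}^m$ is zero, a standard basis vector, or a vector of the form $(1,-1,\dots,-1,1,0,\dots,0)$. An address occupies $\nu=O(b)$ bits, with unused pattern codes read as $e=0$. Put

$$z_x=\prod_\alpha(z^\alpha_{\xi_\alpha})^{e_\alpha}.$$

Every monomial of $\beta(s)$ in the phases is some $z_x$. Dividing each coefficient equally among the addresses that represent its term, we obtain

$$(kd)^{-1/2}\sum_i\beta_i(s)\sigma_i=2^{-\nu}\sum_xc_x(s)\,z_x\,\sigma_{i_0}. \tag{5}$$

The coefficients are continuous in $s$, and $|c_x(s)|=O(2^\nu/\sqrt d)\le1$ for large $C$.

Call the restriction of $(i_0,\dots,i_m)$ to a group $\mathcal Y_r$ its $r$th *column*. A column takes $4^{\tau(m+1)}=O(1)$ values. The coefficient $c_x(s)$ is $S_b$-invariant and does not involve the $a_\alpha$. It therefore depends only on $e$, on column $0$, and on the histogram of columns $1,\dots,b$.

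**The circuit.** Among the unmarked qubits of $\mathcal Y_0$, reserve an address register, a sign qubit, a flag qubit, and $O(1)$ modular counters of $\lceil\log_2(b+1)\rceil$ qubits each. They fit for large $C$. Let $z_*$ be one more independent uniform phase. The corrector $V_s$ performs five steps.

1. Apply a Hadamard gate to each address qubit.
2. Multiply by $z_*z_x$ if the sign qubit is $0$, and by its inverse otherwise.
3. Apply $\sigma_{i_0}$ to the marked qubits.
4. Add the histogram to the counters. Read $c=c_x(s)$ from $e$, column $0$ and the counters, taking $c=0$ for invalid counter values. Apply to the flag the matrix
$$\begin{pmatrix}c&-\sqrt{1-|c|^2}\\ \sqrt{1-|c|^2}&\bar c\end{pmatrix}.$$
Subtract the histogram.
5. Repeat step 1.

On $\mathcal K$ all reserved qubits are $0$, so the corner of $V_s$ is $z_*$ times (5). Let $M_s$ be the moment operator of $V_s$. It is continuous in $s$. Balanced polynomials do not depend on $z_*$, so Proposition 4 gives

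$$|\eta(M_s)-s|\le\delta/2. \tag{6}$$

Let $\pi\in S_b$ act on the register by permuting the groups $\mathcal Y_1,\dots,\mathcal Y_b$ and, simultaneously, the columns of the address. Conjugation by $\pi$ leaves steps 1, 3, 4 and 5 unchanged as operators on the whole register. In step 2 it only relabels independent phases. Hence $M_s$ commutes with $\rho(\pi)$.

**Reducing step 2 to $O(b)$ rotations.** Step 2 is the only random step, so we may replace it by any ansatz with the same moment operator.

For a basis operator on $t$ copies, form $\mu$ from the addresses as in Section II B, reversing the sign of each term whose sign qubit is $1$. Put

$$\mu_\alpha(\xi)=\sum_{x:\,\xi_\alpha=\xi}\mu(x)\,e_\alpha .$$

These functions are short. The moment operator of step 2 keeps the basis operator if

$$\sum_x\mu(x)=0\quad\text{and}\quad\mu_\alpha=0\ \text{ for all }\alpha, \tag{7}$$

and annihilates it otherwise.

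Take the list of forms $\lambda$ from Proposition 1 for the $O(b)$ bits of $\xi$. Use one rotation generated by $Z_{\rm sign}(-1)^{f(x)}$ for each of the functions

$$f=0,\qquad f=e_\alpha\lambda(\xi_\alpha)\quad(\alpha\text{ odd}),\qquad f=e_{\alpha-1}+e_\alpha\lambda(\xi_\alpha)\quad(\alpha\text{ even}).$$

All of them take values in $\{0,1\}$. Indeed, $e_\alpha\in\{0,1\}$ for odd $\alpha$, while for even $\alpha$ the pair $(e_{\alpha-1},e_\alpha)$ is one of $(0,0)$, $(1,0)$, $(0,1)$, $(1,-1)$.

These rotations impose $\sum_x\mu(x)=0$ and $\sum_x\mu(x)f(x)=0$ for every listed $f$. For odd $\alpha$, Proposition 1 makes the latter conditions equivalent to $\mu_\alpha=0$. For even $\alpha$, the term $e_{\alpha-1}$ then sums to zero, and the same equivalence follows. This is exactly (7).

**Size.** Each $f$ depends on $e$ and on one parity, so each rotation takes $O(b)$ gates. Steps 1, 3 and 5 take $O(b)$ gates. Step 4 consists of $O(b)$ unitaries, each acting on $O(\log(b+1))$ qubits. Any unitary on $r$ qubits is a product of $2^{O(r)}$ one- and two-qubit gates [18]. Thus $V_s$ has $O(b)$ parameters and $(b+1)^{O(1)}$ gates.

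### C. Elimination of the error

Take $Y,Y'$ from Proposition 2. The ansatz (1) has moment operator $Q\tilde PM_s\tilde PQ$. Define two elements of $\mathcal R$:

$$\mathcal E_s=Q(\tilde PM_s\tilde P-PM_sP)Q,\qquad \Xi_s=M_s-\Pi+\Gamma^+\mathcal E_s\Gamma^+ .$$

Then $\Xi_s\Pi=0$. Since $QP\Gamma^+=\Gamma^+PQ=Q$, we also have

$$QP\,\Xi_s\,PQ=QPM_sPQ-\Pi+\mathcal E_s=Q\tilde PM_s\tilde PQ-\Pi. \tag{8}$$

By part 3 of Proposition 3, it suffices to find $s\in\mathcal S$ with $\eta(\Xi_s)=0$.

Consider the continuous map $s\mapsto s-\eta(\Xi_s)$. Its values are admissible. They are also $S_b$-invariant. To see this, note that $Q$, $P$, $\tilde P$, $\Pi$ and $M_s$ commute with $\rho(\pi)$, so $\Xi_s$ does too. Conjugation by $\pi$ permutes the coordinates $B_i$ according to the action on $\mathcal I$, so $\eta$ is equivariant.

Finally, $\|\mathcal E_s\|\le2\|\tilde P-P\|$. From (6) and Propositions 2 and 3,

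$$|s-\eta(\Xi_s)|\le\frac\delta2+O(k^t/d)+O\big(d^{2t}\cdot d^{4t}\cdot d^{-6t-1}\big)\le\delta$$

for large $C$. The map thus sends $\mathcal S$ into itself, and it has a fixed point by Brouwer's theorem. At that point (8) vanishes, and the ansatz is exact.

The factors $Y,V_s,Y'$ have $O(n)$ parameters and $O(n^2+b^C)$ gates. This proves Lemma 1. ∎

### D. Counting parameters and gates

For bounded $n$ we use Theorem 1. Let $N(n)$ and $S(n)$ denote the numbers of parameters and gates obtained recursively from Lemma 1.

*Part 1.* For $n\ge56C$, take $\ell=7C$ and $b=\lfloor n/(8C)\rfloor$. Then $Cb\le n_0\le n/4$, and

$$N(n)\le2N(n_0)+O(n),\qquad S(n)\le2S(n_0)+n^{O(1)} .$$

Hence $N(n)=O(n)$ and $S(n)=n^{O(1)}$.

*Part 2.* Fix $b\ge3$ with $\log_b(2b)\le1+\varepsilon$. For $n\ge2Cb$, take $\ell=\lfloor n/b\rfloor-C$, so that $Cb\le n_0<Cb+b$. Then

$$N(n)\le2bN(\ell)+O_\varepsilon(n),\qquad S(n)\le2bS(\ell)+O_\varepsilon(n^2).$$

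Since $\ell\le n/b$ and $2b<b^2$, this gives $N(n)=O_\varepsilon(n^{1+\varepsilon})$ and $S(n)=O_\varepsilon(n^2)$.

*Part 3.* We use the usual rank argument for designs [19]. With $N$ parameters, $U^{\otimes t}$ is homogeneous of degree $t$ in each pair $(\cos\theta_a,\sin\theta_a)$. It therefore lies in a fixed space of dimension at most $(t+1)^N$.

Regard $d^{-t/2}U^{\otimes t}$ as a random unit vector. Its density matrix has rank at most $(t+1)^N$, and hence purity at least $(t+1)^{-N}$. If $U$ is exact and $U'$ is an independent copy, this purity equals

$$d^{-2t}\,\mathbb E|\operatorname{Tr}U^\dagger U'|^{2t}=d^{-2t}\operatorname{Tr}\Pi\le t!\,d^{-2t}.$$

Thus $(t+1)^N\ge d^{2t}/t!$, which completes the proof. ∎

## IV. Exactness of local blocks

### A. Proof of Theorem 3

Let $R\subset\mathbb C$ be the ring generated by the entries of the fixed gates and their conjugates. For $H=Z_1$, the cost $E(\boldsymbol\theta)$ is a Laurent polynomial in the $e^{\mathrm i\theta_a}$ with coefficients in $R$, whether or not parameters are shared. Averaging extracts the constant term, so $\operatorname{Var}E\in R$.

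A 2-design has $\operatorname{Var}E=1/(2^n+1)$. Hence every prime factor of $2^n+1$ must be invertible in $R$.

Write $\overline{\mathbb Z}$ for the algebraic integers. For a positive integer $D$, a prime is invertible in $\overline{\mathbb Z}[1/D]$ only if it divides $D$. Clifford gates and Pauli rotations by rational multiples of $\pi$ have entries in $\overline{\mathbb Z}[1/2]$, while $2^n+1$ is odd. This proves the first statement.

For a finite gate set, let $R$ be generated by the entries of all its gates and their conjugates. The quotient of the finitely generated algebra $\mathbb QR$ by a maximal ideal is a number field. So $R$ has a unital homomorphism into some $\overline{\mathbb Z}[1/D]$, and only finitely many primes are invertible in $R$.

By Zsigmondy's theorem [20], for $n\ne3$ there is a prime modulo which $2$ has order exactly $2n$. This prime divides $2^n+1$ and exceeds $2n$. Only finitely many $n$ are therefore possible. ∎

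Up to global phases, all five blocks tested in [3] are Laurent polynomials over $\mathbb Z[\mathrm i,1/2]$. No circuit assembled from them, of any depth, is a 2-design under uniform angles.

### B. One- and two-qubit blocks

For the smallest sizes, known ingredients give explicit blocks.

On one qubit, $\rho$ contains the spins $j=0,\dots,t$. On spin $j$, an averaged rotation about the axis $\mathbf n$ projects onto the zero-weight vector along $\mathbf n$. Two such vectors have overlap $\mathcal L_j(\mathbf n\cdot\mathbf n')$, where $\mathcal L_j$ is the Legendre polynomial. A sequence of rotations is therefore a $t$-design exactly when each of $\mathcal L_1,\dots,\mathcal L_t$ vanishes for some pair of consecutive axes. This is the zonal-function mechanism of [11]. In particular,

$$u(\boldsymbol\theta)=e^{-\mathrm i\theta_3X}\,e^{-\mathrm i\theta_2Z}\,e^{-\mathrm i\theta_1(X+Y+Z)/\sqrt3}$$

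is a 3-design, since $\mathcal L_1(0)=\mathcal L_3(0)=\mathcal L_2(1/\sqrt3)=0$.

On two qubits, take the $\chi$ gate of Kong, Li and Liu [21] (see also [22]):

$$\chi=e^{\frac{\mathrm i}2(a_1XX+a_2YY+a_3ZZ)},\qquad\cos^2a_r=\tfrac12+(r-2)\sqrt{3/20}.$$

With four independent copies of $u$, the 12-parameter block $(u_1\otimes u_2)\,\chi\,(u_3\otimes u_4)$ is a 2-design.

To check this, note that the single-qubit mixers remove $h\otimes h'$ for distinct Pauli strings $h,h'$. They make $h\otimes h$ uniform within three classes, according to whether the nontrivial string $h$ is supported on the first qubit, the second, or both. Under $\chi$, a one-qubit class stays in place, or moves to the other qubit, with respective weights

$$\tfrac13\sum_{r<r'}\cos^2a_r\cos^2a_{r'}=\tfrac15,\qquad\tfrac13\sum_{r<r'}\sin^2a_r\sin^2a_{r'}=\tfrac15 .$$

Both one-qubit classes are thus sent to the Haar weights $(\frac15,\frac15,\frac35)$. Those weights are stationary, so the third class is sent to them as well.

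## V. Conclusions and future work

The hypothesis of the gradient bound in [3] can be met literally. It asks for blocks $G_Ae^{-\mathrm i\theta F}G_B$ in which $G_A$ and $G_B$ are 2-designs. Twenty-five parameters suffice on two qubits, and linearly many are necessary and sufficient in general. With Pauli rotations and Clifford+$T$ gates, the hypothesis can only hold approximately.

The construction has two limitations. Its fixed gates come from Brouwer's theorem, and we give no efficient algorithm for finding them. Its constants also grow quickly with $t$, because Theorem 1 is used on groups of qubits whose size depends on $t$.

It would be interesting to know whether the lower bound of order $tn/\log t$ is attained for large $n$. Another open question is whether uniform, independent parameters are compatible with the low depth achieved by reweighting in [10].

## Appendix A: Proof of Theorem 1

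We follow the method of [11]. Let $G_j$ be the group of block-diagonal unitaries with blocks of size $2^j$. By Proposition 1, rotations about all nontrivial $Z$-strings realize $M_{G_0}$.

Suppose that some ansatz realizes $M=M_{G_j}$. For $W\in G_{j+1}$, put $\mathcal B(W)=M\rho(W)M$. The cosine–sine decomposition gives $W=W_1VW_2$, where $W_1,W_2\in G_j$ and $V^{-1}=\zeta V\zeta$. Here $\zeta\in G_j$ equals $\pm1$ on the two halves of each block. Hence $\mathcal B(W)$ is Hermitian. A product $\mathcal B(W)\mathcal B(W')$ is an average of such operators, so it is Hermitian too. Thus all the $\mathcal B(W)$ commute.

They act as the identity on the range of $M_{G_{j+1}}$, and their Haar average is $M_{G_{j+1}}$. On the orthogonal complement of this range within the range of $M$, each joint eigenvalue is a real continuous function of $W$ with mean zero. Since $G_{j+1}$ is connected, each has a zero. The product of the $\mathcal B(W)$ over one zero of each eigenvalue equals $M_{G_{j+1}}$, and it is realized by an ansatz. Induction ends at $M_{G_n}=\Pi$. ∎

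## Appendix B: Properties of the gate Φ

**The norm bound.** Put $D=d-k\ge d/2$. Under $L$, the representation $\rho$ splits into copies of $(\mathbb C^D)^{\otimes j}\otimes(\overline{\mathbb C^D})^{\otimes j'}$ with $j,j'\le t$. Both $\mathcal B$ and $P$ vanish when $j\ne j'$, and both equal $1$ when $j=j'=0$.

Let $j=j'\ge1$. The range of $M_T$ has the orthonormal basis $|\mathbf x\rangle\langle\mathbf x'|$, where $\mathbf x'$ is a rearrangement of $\mathbf x=(x_1,\dots,x_j)$. In this basis, every entry of $\mathcal B$ has modulus $D^{-j}$. Of the $O(D^j)$ basis elements, $O(D^{j-1})$ have a repeated label. Setting their rows and columns to zero changes $\mathcal B$ by $O(D^{-1/2})$ in Frobenius norm.

The remaining matrix has $(j!)^2$ blocks, indexed by the rearrangements in the row and the column. Each block is a submatrix of

$$A_\pi(\mathbf x,\mathbf y)=\prod_{r=1}^j\Phi_{x_ry_r}\overline{\Phi_{x_ry_{\pi(r)}}}$$

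for some $\pi\in S_j$. On the $j!$ diagonal blocks $\pi$ is the identity, so these blocks are constant and have rank one.

For any other block, choose $r$ with $\pi(r)\ne r$ and fix all labels except $x_r,y_r$. Only the factor $\Phi_{x_ry_r}$ involves both. The resulting $D\times D$ matrix is thus $D^{1/2-j}$ times a unitary. The matrix $A_\pi$ is a $D^{j-1}\times D^{j-1}$ array of such matrices, so $\|A_\pi\|\le D^{-1/2}$.

Hence $\mathcal B$ is within $O(D^{-1/2})$ of a matrix of rank at most $j!$. On the other hand, $\mathcal B$ is the orthogonal sum of the rank-$j!$ projector $P$ and the contraction $\mathcal B-P$. Its singular value number $j!+1$ is therefore $\|\mathcal B-P\|$, and the bound follows.

**The circuit.** Extend $\Phi_0$ by $1$ on $u=0$. This extension agrees with $\mathsf H^{\otimes(n-\kappa)}$ on the orthogonal complement of the plane spanned by $|0\cdots0\rangle$ and $|{+}\cdots{+}\rangle$. Both operators preserve the plane, so they differ by a unitary acting only on it.

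A staircase of two-qubit gates maps this plane onto $|0\cdots0\rangle\otimes\mathbb C^2$. At each step, the two spanning vectors determine two states of the current pair of qubits, and a gate sends their span into $|0\rangle\otimes\mathbb C^2$. The unitary on the plane then becomes one multiply controlled single-qubit gate. Such a gate takes $O(n^2)$ elementary gates without ancillas [18].

It remains to apply $\mathsf H^{\otimes\kappa}$ to the marked qubits and undo it when $u=0$. The operator $\mathsf H^{\otimes\kappa}$ is conjugate to a single $Z$ by $O(\kappa)$ gates, so this requires one more multiply controlled gate. ∎
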